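# Tight Memory Bounds for Frame Stacking without Actions in Low-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-memory guarantees for partially observable Markov decision processes (POMDPs) concern policies that see recent observations *and recent actions*. Frame stacking keeps only the observations. We determine the cost of this omission in $\gamma$-observable POMDPs with horizon $H$ and transitions of rank $d$. With values normalized to $[0,1]$, the worst-case loss of the best policy on $L\le H/6$ frames is
$$\Theta\Big(\min\Big\{1,\ \frac{H\sqrt d}{\gamma L^{3/2}}\Big\}\Big),$$
with no hidden logarithmic factors. The window needed for accuracy $\epsilon$ is therefore $\Theta(\min\{H,\ d^{1/3}(H/\gamma\epsilon)^{2/3}\})$, whereas a logarithmic window suffices when actions are kept. The polynomial requirement persists until the policy remembers logarithmically many actions. For small action sets, we give an explicit policy whose window depends only logarithmically on the rank.

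## 1 Introduction

In a POMDP, the agent sees a noisy signal of the state, and an optimal policy may depend on the whole history. Much of the theory therefore looks for conditions under which a short suffix of the history is enough. Guo et al. (2023) develop representation learning for low-rank POMDPs under two such conditions. Under *decodability*, a short suffix determines the law of the next state. Under *$\gamma$-observability*, a suffix of logarithmic length determines it approximately.

The suffix in these results contains $L$ observations and the $L-1$ actions between them. The experiments of Guo et al. (2023, Appendix E) use a different input: two consecutive observations and no action. This is ordinary frame stacking (Mnih et al., 2013), which is also a stated motivation for the theory (Efroni et al., 2022; Uehara et al., 2022).

The difference may look harmless, since a deterministic agent can recompute its actions from its observations. With a sliding window, however, the previous action depended on a frame that has just been dropped. Filter stability does not resolve this, because it compares two filters that are fed the same actions. This leads to our question:

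> *How long must the window be in a low-rank observable POMDP if the agent does not remember its own actions?*

We answer this question up to absolute constants, jointly in the horizon, rank, observability and accuracy (Table 1). The loss decays as $L^{-3/2}$ instead of exponentially.

- **Upper bound.** Theorem 1 constructs a policy that repeatedly compresses its old frames and then waits for new observations to make them redundant. It does not use filter stability.
- **Lower bound.** Theorem 2 gives matching instances that satisfy both structural assumptions of Guo et al. A single remembered action would make the agent exactly optimal in them.
- **A threshold in the number of actions.** For fixed $d$ and $\gamma$, remembering a small multiple of $\log(H/\epsilon)$ actions does not reduce the order of the required window. A large multiple makes the window logarithmic (Corollary 1).

| Setting (rank $d$) | Actions kept | Window for loss $\epsilon$ | Reference |
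|---|---|---|---|
| $\gamma$-observable | all in the window | $O(\ell)$ | Uehara et al. (2022) |
| 2-step state decodable | none | $\Theta(H)$ | Proposition 1(a) |
| State decodable and $\gamma$-observable | none | $O(\ell)$ | Proposition 1(b) |
| $\gamma$-observable, with or without 2-step low-rank decodability | none | $\Theta(\min\{H,\ d^{1/3}(H/\gamma\epsilon)^{2/3}\})$ | Theorems 1 and 2 |
| $\gamma$-observable, $A$ actions | none | $O(\ell+(\ell\log A)^{1/3}(H/\gamma\epsilon)^{2/3})$ | Theorem 3 |

*Table 1: Worst-case window lengths, where $\ell=\gamma^{-4}\log(dH/\epsilon)$. The lower bounds assume $d\ge3$, $\gamma\le1/2$ and $\epsilon$ below an absolute constant.*

## 2 Related Work

**Short memory in POMDPs.** Golowich et al. (2022) prove exponential filter stability under $\gamma$-observability. Uehara et al. (2022) extend it to low-rank transitions, and Guo et al. (2023) build on that extension. Efroni et al. (2022) introduce multi-step decodability. Kara and Yüksel (2022) and Kim (2026) bound the loss of finite windows under other stability conditions, and Dobson et al. (2026) plan with a short suffix and a recursively updated summary. All of these windows contain the past actions. We know of no earlier rate for observable POMDPs when the actions are removed.

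**Information-theoretic forgetting.** Even-Dar et al. (2007) use observability and a relative entropy argument to control belief errors. Sharan et al. (2018) use the chain rule for mutual information to show that short windows predict uncontrolled sequences well. Lemma 4 below is an instance of these arguments. Our repeated compression borrows the idea of local entropy, which removes logarithmic factors in parametric estimation (Le Cam, 1973). One part of our lower bound is a fixed bit seen through a noisy channel, the standard reason that forgetting can take $\gamma^{-2}$ steps (see Golowich et al., 2022).

**Bounded recall.** Schneider and Vodrahalli (2024) study online learners that see only the last $M$ reward vectors, and obtain per-round regret $\Theta(M^{-1/2})$. Restarting so that the internal state can be recomputed from the window is a familiar device in that setting, where actions do not affect a hidden state. Singh et al. (1994) show that nonstationary policies can greatly outperform stationary ones in POMDPs. Proposition 2 adapts their alternation idea.

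## 3 Preliminaries

**Notations.** We write $\|v\|=\frac12\|v\|_1$, so $\|p-q\|$ is total variation distance. Logarithms are natural, $\log_+x=\max\{0,\log x\}$, and $\mathrm{Ent}$ is Shannon entropy. Index ranges are truncated at step 1. The letters $c,C$ denote positive absolute constants.

**POMDP setting.** The state, observation and action sets are finite and of arbitrary size. The first two may depend on the step, and $A$ denotes the number of actions. The state $s_1$ has a fixed initial law. At step $h\in[H]$, the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, receives $r_h(o_h)\in[0,1]$ and chooses $a_h$. Then $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. We use the normalized value
$$V^\pi=\frac1H\,\mathbb E^\pi\sum_{h=1}^Hr_h(o_h),$$
and $V^*$ is its maximum over history-dependent policies. Multiplying our losses by $H$ gives the units of Guo et al.

**Assumption 1 (Low-rank transition).** For each $h$, $\mathbb P_h(s'\mid s,a)=\omega_h(s')^\top\psi_h(s,a)$ for maps $\omega_h,\psi_h$ into $\mathbb R^d$.

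**Assumption 2 ($\gamma$-observability).** For some $\gamma\in(0,1]$, we have $\|\mathbb O_hp-\mathbb O_hq\|\ge\gamma\|p-q\|$ for all $h$ and all state distributions $p,q$.

Let $\mathfrak P(d,\gamma,H)$ be the class of POMDPs with horizon $H$ that satisfy both assumptions.

**Window policies.** For $0\le k<L$, an *$(L,k)$-policy* draws
$$a_h\sim\pi_h(\cdot\mid o_{h-L+1:h},\,a_{h-k:h-1}).$$
The $L$-memory policies of Guo et al. are the case $k=L-1$. We call the case $k=0$ an *$L$-frame policy*. As in their work, the rule $\pi_h$ may depend on $h$. Define
$$\mathrm{Gap}_{L,k}=V^*-\max\{V^\pi:\pi\text{ is an }(L,k)\text{-policy}\}.$$
Fixing all random seeds shows that a deterministic policy attains the maximum, even if mixtures of policies are allowed.

**Beliefs.** Let $U_h(p)$ be the optimal normalized reward from steps $h,\dots,H$ when $s_h\sim p$, with $U_{H+1}=0$. Let $B_h(p,o)$ be the posterior obtained from the prior $p$ and the observation $o_h=o$. Let $\mathbb P_h(a)b$ be the law of $s_{h+1}$ when $s_h\sim b$ and $a_h=a$. Set
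$$Q_h(b,a)=U_{h+1}(\mathbb P_h(a)b),\qquad g_h(b)\in\arg\max_aQ_h(b,a).$$
The Bellman equation is
$$U_h(p)=\mathbb E_{o\sim\mathbb O_hp}\big[r_h(o)/H+\max_aQ_h(B_h(p,o),a)\big].\tag{1}$$
We write $b_h^-$ and $b_h$ for the laws of $s_h$ given the full history, before and after seeing $o_h$.

The following known result describes windows that include actions. Theorems 1 and 2 do not depend on it.

**Lemma 1** (Uehara et al., 2022, Theorem 14; restated in Guo et al., 2023, Appendix D). *Consider a POMDP in $\mathfrak P(d,\gamma,H)$. Let $\eta\in(0,1/2]$ and $\ell\ge C\gamma^{-4}\log(d/\eta)$. There are policy-independent maps $\bar b_h=\bar b_h(o_{h-\ell:h},a_{h-\ell:h-1})$ into the state distributions such that $\mathbb E^\pi\|b_h-\bar b_h\|\le\eta$ for every policy $\pi$ and step $h$.*

We call the rule $a_h=g_h(\bar b_h)$ the *window controller*. It is an $(\ell+1,\ell)$-policy and loses at most $2H\eta$ (Lemma 5).

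## 4 Warmup: Decodable POMDPs

Write $z_h=(o_{h-\ell+1:h},a_{h-\ell+1:h-1})$. A POMDP is *$\ell$-step state decodable* if $s_h$ is a function of $z_h$ on all reachable trajectories (Efroni et al., 2022). Guo et al. introduce a weaker condition, *$\ell$-step low-rank decodability*. It requires the law of $s_{h+1}$, given the history and $a_h$, to have the form $\omega_h(\cdot)^\top\phi_h(z_h,a_h)$.

**Proposition 1.**

*(a) For all $L$ and $H$, there is a 2-step state decodable POMDP with three states, two actions and $V^*=1$ in which every $L$-frame policy has value at most $2(L+1)/H$.*

*(b) If a POMDP in $\mathfrak P(d,\gamma,H)$ is state decodable for some window length, then $\mathrm{Gap}_{L,0}\le\epsilon$ whenever $\epsilon\le1/2$ and $L\ge C\gamma^{-4}\log(dH/\epsilon)$.*

The example in (a) shows a random cue and then requires the agent to repeat it until the cue has left the window. Under observability, the repeated action would show up in later observations, which is the mechanism behind (b). The proofs are in Appendix E.

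Part (b) does not extend to low-rank decodability. Under that weaker condition, an action can influence the next state so slightly that observations hardly reveal it, while the cost of forgetting it still accumulates over the episode.

## 5 Low-rank POMDPs with $\gamma$-Observability

### 5.1 Algorithm Description

A *memory* is a sequence with $M_1$ constant and $M_{h+1}$ a function of $(M_h,o_h)$. It defines a policy by
$$p_h=\mathrm{Law}(s_h\mid M_h),\qquad a_h=g_h(B_h(p_h,o_h)).\tag{2}$$
Conditional laws are taken under this same policy. The definition is not circular, because the joint law of $(s_h,o_{1:h-1})$ depends only on the decision rules before step $h$.

We divide time into epochs. In an epoch that starts at $t_0$, the memory has the form $M_h=(W,Y_h)$. Here $Y_h=o_{t_0:h-1}$, and $W$ is a *summary* that retains information from the previous epoch. Define
$$X_h(W)=\mathrm{Law}(s_h\mid W,Y_h)-\mathrm{Law}(s_h\mid Y_h),\qquad\Delta_h(W)=\mathbb E\|X_h(W)\|.$$
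Thus $\Delta_h(W)$ measures how much the summary still says about the state. Algorithm 1 makes this quantity small and then discards the summary.

> **Algorithm 1: Gradual forgetting**
>
> **Require:** the model and an epoch length $n=2^J$ with $J\ge1$. Set $\theta=\gamma^{-1}\sqrt{d/n}$.
>
> Act by (2) throughout, and forget nothing in the first epoch. In each later epoch, starting at $t_0$:
>
> 1. Set $t=t_0$, and let $W$ be the observations of the previous epoch.
> 2. For $j=J,J-1,\dots,1$:
>    - **Compress.** At step $t$, replace $W$ by a rounding of $X_t(W)$ to precision $2^{-j}\theta$, as in Lemma 3.
>    - **Wait.** Keep $W$, and advance $t$ to the step $h\in\{t+1,\dots,t+2^{J-j}\}$ that minimizes $\Delta_h(W)$. If $t+2^{J-j}>H$, stop instead and forget nothing further.
> 3. At step $t$, discard $W$. Use $M_h=Y_h$ for the rest of the epoch.

Each $\Delta_h(W)$ is an expectation. The compression times therefore depend on the model and not on the realized trajectory.

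### 5.2 Analysis

**Theorem 1 (Upper bound).** *For every POMDP in $\mathfrak P(d,\gamma,H)$ and every $L\ge1$,*
$$\mathrm{Gap}_{L,0}\le\frac{40\,H\sqrt d}{\gamma L^{3/2}}.$$

The bound does not depend on the number of states, observations or actions. The next theorem shows that it is tight, and also covers policies that remember some actions.

**Theorem 2 (Lower bound).** *Let $d\ge3$, $A\ge2$, $\gamma\in(0,1/2]$ and $0\le k<L\le H/6$. Put $D=\min\{d,\log A\}$. There is a POMDP in $\mathfrak P(d,\gamma,H)$ with at most $A$ actions such that*
$$\mathrm{Gap}_{L,k}\ge c\,\min\Big\{1,\ \frac{H\sqrt D}{\gamma L^{3/2}},\ \frac HL(1-\gamma^2)^k\Big\}.$$
*This POMDP is $(k+2)$-step low-rank decodable and has an optimal $(k+2,k+1)$-policy. For $d=3$ and $A=2$, it has at most four states and four observations at each step.*

For $k=0$ the third term exceeds one. Taking $A\ge e^d$ then gives the rate stated in the abstract. In terms of window length, we obtain the following.

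**Corollary 1 (Window length).** *Let $d\ge3$, $\gamma\in(0,1/2]$ and $\epsilon\in(0,c]$. Set*
$$\Lambda=\min\big\{H,\ d^{1/3}(H/\gamma\epsilon)^{2/3}\big\}.$$
*The guarantee "$\mathrm{Gap}_{L,k}\le\epsilon$ throughout $\mathfrak P(d,\gamma,H)$"*

1. *holds if $L\ge12\Lambda$, even with $k=0$;*
2. *fails if $L\le c\Lambda$ and $k\le\frac1{4\gamma^2}\log_+\frac{\gamma^2H}{d\epsilon}$;*
3. *holds if $k\ge C\gamma^{-4}\log(dH/\epsilon)$, even with $L=k+1$.*

Part 3 is the known consequence of Lemma 1, included to locate the threshold.

**Remark 1 (Learning and computation).** Theorem 2 limits the policy class, so it applies to every learner whose output lies in that class, however much data it has. Conversely, suppose a learned model in $\mathfrak P(d,\gamma,H)$ predicts all policy values within $\epsilon'$. Applying Algorithm 1 to that model adds at most $2\epsilon'$ to the bound of Theorem 1. We do not claim that the conditional laws in Algorithm 1 can be computed efficiently.

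The dependence of the policy on $h$ is essential to Theorem 1.

**Proposition 2 (The step index is needed).** *For every $L\ge2$, there is a time-homogeneous POMDP in $\mathfrak P(3,1/2,H)$ with $V^*=1$ and the following property. Every $L$-frame policy that uses the same, possibly randomized, rule at all steps $h\ge L$ has value at most $128L/H$.*

### 5.3 Small Action Sets

The factor $\sqrt d$ in Theorem 2 uses exponentially many actions. With few actions, the agent can do better by inferring the actions it has forgotten.

Fix $\eta$ and $\ell$ as in Lemma 1. Lemma 5 provides distributions $\nu_t$ such that $b_t^-\le d\,\nu_t$ pointwise for every history and every $t\ge2$.

> **Algorithm 2: Restarting from inferred actions**
>
> **Require:** the model and an integer $n\ge\ell$. Follow the window controller except during the restarts below. For each $i\ge1$, set $t_i=2ni+1$ and do the following.
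>
> 1. Before the episode, draw $T_i$ independently and uniformly from $\{t_i,\dots,t_i+n-1\}$.
> 2. Define a reference process $\mathbb Q_i$ that starts from $s_{t_i}\sim\nu_{t_i}$, takes $\ell$ uniform actions, and then follows the window controller. Let $\hat p_h=\mathbb Q_i(s_h\in\cdot\mid o_{t_i:h-1})$.
> 3. If $T_i\le H$, restart at $T_i$: for $\ell$ steps, follow a deterministic policy that is optimal from step $T_i$ for the prior $\hat p_{T_i}$.

**Theorem 3.** *Let $L\ge3\ell$ and $n=\lfloor L/3\rfloor$. For every POMDP in $\mathfrak P(d,\gamma,H)$ with $A$ actions, Algorithm 2 is a mixture of $L$-frame policies, and its loss is at most*
$$\frac{8H\sqrt{\log d+\ell\log A}}{\gamma L^{3/2}}+2H\eta.$$

Taking $\eta=\epsilon/(4H)$ gives the last row of Table 1. The estimate $\hat p_h$ is computed by running $A^\ell$ copies of the window controller and the Bayes filter. The factor $A^\ell$ comes from the same importance sampling as in the $L$-step back inequality of Guo et al., but here it enters the loss only through its logarithm.

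## 6 Highlight of the Analysis

**The price of forgetting.** Let $q_h=\mathrm{Law}(s_h\mid M_{h-1},o_{h-1})$, and call $\mathbb E\|q_h-p_h\|$ the *cost* of step $h$. The cost is zero when nothing is forgotten.

**Lemma 2.** *The policy (2) satisfies $V^*-V^\pi\le\sum_{h=2}^H\mathbb E\|q_h-p_h\|$.*

Each term compares two consecutive states of the agent's own knowledge. We never need to compare either with the full-history belief, so no stability estimate is required.

**Compressing and waiting.** Low rank makes the summary compressible. Observability ensures that a summary of small entropy soon says little about the state.

**Lemma 3 (Compression).** *Suppose $(M_{t-1},o_{t-1})$ consists of $(W,Y_t)$. For every $\xi>0$, there is a function $W'$ of $(W,Y_t)$ such that choosing $M_t=(W',Y_t)$ costs at most $2\xi$, and*
$$\mathrm{Ent}(W')\le2d\log\big(9+3\Delta_t(W)/\xi\big).$$

**Lemma 4 (Waiting).** *Suppose $M_t=(W,Y_t)$, $t+\tau\le H$, and nothing is forgotten after step $t$. Then some $h\in\{t+1,\dots,t+\tau\}$ satisfies*
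$$\Delta_h(W)\le\gamma^{-1}\sqrt{\mathrm{Ent}(W)/(2\tau)}.$$

One round of compressing and waiting gives a cost of order $\gamma^{-1}\sqrt{d\log n/n}$ per epoch. A smaller $\Delta$ permits a shorter summary, which in turn gives a smaller $\Delta$. Iterating removes the logarithm. There are about $H/n$ epochs, and this produces the exponent $3/2$.

**Hiding an action.** In the lower bound, the environment checks with probability $\delta$ at each step that the agent repeats its previous action. Changing the action then costs $\Omega(\delta)$. Through a noisy sensor, the checks reveal only $O(\gamma^2\delta^2)$ nats per step about the action being repeated. Hence $\delta\approx\gamma^{-1}\sqrt{D/L}$ keeps the action uncertain throughout a window. An error-correcting code lets a transition of rank $d$ check $e^{\Omega(d)}$ different actions.

An agent with $k\ge1$ can simply copy its last action. To handle this, we append $k$ steps of forced actions and then ask for one bit of the repeated action.

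## 7 Conclusion

The logarithmic windows known for low-rank observable POMDPs depend on remembering actions. Without actions, the worst-case window is $\Theta(\min\{H,d^{1/3}(H/\gamma\epsilon)^{2/3}\})$. Two quantitative gaps remain. For a prescribed number of actions, the loss bounds in Theorems 2 and 3 differ by a factor of order $\sqrt\ell$. The threshold in $k$ is of order $\log(H/\epsilon)$ for fixed $d$ and $\gamma$, but Corollary 1 does not determine its dependence on those two parameters.

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- O. Dobson, V. Jog and C. H. M. Shiu (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi (2022). Provable reinforcement learning with a short-term memory. arXiv:2202.03983.
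- E. Even-Dar, S. Kakade and Y. Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- N. Golowich, A. Moitra and D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- J. Guo, Z. Li, H. Wang, M. Wang, Z. Yang and X. Zhang (2023). Provably efficient representation learning with tractable planning in low-rank POMDP. arXiv:2306.12356.
- A. D. Kara and S. Yüksel (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR* 23.
- M. Kim (2026). Finite memory belief approximation for optimal control in partially observable Markov decision processes. arXiv:2601.03132.
- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.
- V. Mnih et al. (2013). Playing Atari with deep reinforcement learning. arXiv:1312.5602.
- J. Schneider and K. Vodrahalli (2024). Online learning with bounded recall. *ICML*.
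- V. Sharan, S. Kakade, P. Liang and G. Valiant (2018). Prediction with a short memory. *STOC*.
- S. Singh, T. Jaakkola and M. Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
- M. Uehara, A. Sekhari, J. D. Lee, N. Kallus and W. Sun (2022). Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.

## Appendix A. Technical Lemma

Define $\mathrm{adv}_h=\max_aQ_h(b_h,a)-Q_h(b_h,a_h)\ge0$. The following facts are standard.

**Lemma 5.**

1. *The value of any fixed continuation policy is 1-Lipschitz in its initial state distribution with respect to $\|\cdot\|$. So are $U_h$ and $Q_h(\cdot,a)$.*
2. *Under any policy, conditionally on the history before $o_T$,*
$$\mathbb E\sum_{h\ge T}\mathrm{adv}_h=U_T(b_T^-)-\frac1H\,\mathbb E\sum_{h\ge T}r_h(o_h).$$
3. *If a policy uses the window controller at step $h$, then $\mathbb E\,\mathrm{adv}_h\le2\eta$. In particular, the window controller loses at most $2H\eta$.*
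4. *For $t\ge2$, there is a distribution $\nu_t$ such that every mixture of the rows $\mathbb P_{t-1}(\cdot\mid s,a)$ is pointwise at most $d\,\nu_t$.*

*Proof.* A fixed policy's value is linear in the initial distribution, with coefficients in $[0,1]$. Taking maxima preserves the Lipschitz constant, and Markov kernels contract total variation. This proves part 1.

Part 2 follows by telescoping (1), since $b_{h+1}^-=\mathbb P_h(a_h)b_h$. For part 3, part 1 gives $\mathrm{adv}_h\le2\|b_h-\bar b_h\|$. Now apply Lemma 1, and part 2 with $T=1$.

Part 4 uses a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose rows $v_1,\dots,v_{d'}$, with $d'\le d$, that form a basis of maximum volume for the row span. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is therefore at most $\sum_iv_i$. Take $\nu_t=\frac1{d'}\sum_iv_i$. ∎

## Appendix B. Proof of Theorem 1

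*Proof of Lemma 2.* Given $s_h$, the observation $o_h$ is independent of $M_h$. Hence $\mathrm{Law}(o_h\mid M_h)=\mathbb O_hp_h$ and $\mathrm{Law}(s_h\mid M_h,o_h)=B_h(p_h,o_h)$. Since $a_h$ is a function of $(M_h,o_h)$,
$$q_{h+1}=\mathbb P_h(a_h)B_h(p_h,o_h).$$
The action is greedy, so (1) gives
$$\mathbb E\,r_h(o_h)/H=\mathbb E\,U_h(p_h)-\mathbb E\,U_{h+1}(q_{h+1}).$$
Summing over $h$ and using $U_1(p_1)=V^*$ yields
$$V^*-V^\pi=\sum_{h=2}^H\mathbb E\,[U_h(q_h)-U_h(p_h)].$$
Lemma 5(1) finishes the proof. ∎

*Proof of Lemma 3.* The law of $s_t$ given any function of $o_{1:t-1}$ is a mixture of the rows $\mathbb P_{t-1}(\cdot\mid s,a)$. Thus $X=X_t(W)$ takes finitely many values in a fixed subspace of dimension at most $d$.

Choose a maximal subset $\mathcal N$ of these values with pairwise distances greater than $\xi$. Let $W'$ be a point of $\mathcal N$ nearest to $X$, so that $\|X-W'\|\le\xi$. By the tower property,
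$$q_t-p_t=X-\mathbb E[X\mid W',Y_t].$$
Both terms on the right are within $\xi$ of $W'$, so the cost is at most $2\xi$.

To bound the entropy, put $\rho=\Delta_t(W)/\xi$ and $K=\lceil\|W'\|/\xi\rceil$. Then $\mathbb EK\le\rho+2$. The balls of radius $\xi/2$ around points of $\mathcal N$ are disjoint. Comparing volumes in the subspace shows that at most $(1+2K)^d$ points of $\mathcal N$ have norm at most $K\xi$.

A nonnegative integer variable of mean $x$ has entropy at most $\log(e(1+x))$, since the geometric law maximizes it. Jensen's inequality now gives
$$\begin{aligned}
\mathrm{Ent}(W')&\le\mathrm{Ent}(K)+d\,\mathbb E\log(1+2K)\\
&\le\log(e(3+\rho))+d\log(5+2\rho)\\
&\le2d\log(9+3\rho).
\end{aligned}$$
∎

*Proof of Lemma 4.* For $h>t$, the observation $o_h$ is independent of $(W,Y_h)$ given $s_h$. By Pinsker's inequality, Assumption 2 and Jensen's inequality,
$$I(W;o_h\mid Y_h)=\mathbb E\,\mathrm{KL}\big(\mathbb O_h\mathrm{Law}(s_h\mid W,Y_h)\,\big\|\,\mathbb O_h\mathrm{Law}(s_h\mid Y_h)\big)\ge2\gamma^2\Delta_h(W)^2.$$
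Since $Y_{h+1}=(Y_h,o_h)$, the chain rule bounds the sum of the left sides over $h=t+1,\dots,t+\tau$ by $\mathrm{Ent}(W)$. The smallest term gives the claim. ∎

*Proof of Theorem 1.* For $L<4$ the bound exceeds one. Otherwise, let $n=2^J$ be the largest power of two with $n\le L/2$. Then $n\ge2$ and $n>L/4$. Run Algorithm 1 and fix an epoch after the first.

**Cost of an epoch.** We claim that on entering round $j$,
$$\Delta_t(W)\le3\cdot2^j\theta.\tag{3}$$
For $j=J$, the right side is $3\sqrt{dn}/\gamma\ge1$, so (3) holds.

Assume (3) for some $j\ge1$. Lemma 3 with $\xi=2^{-j}\theta$ gives a summary of entropy at most $2d\log(9+9\cdot4^j)$, at cost at most $2^{1-j}\theta$. Lemma 4 with $\tau=2^{-j}n$ then gives a step $h$ at which the new summary satisfies
$$\Delta_h(W)\le\theta\sqrt{2^j\log(9+9\cdot4^j)}\le3\cdot2^{j-1}\theta.$$
The last inequality uses $\log(9+9\cdot4^j)\le\frac94\,2^j$ for $j\ge1$. The value $\Delta_h(W)$ depends only on decisions before step $h$, so changing the memory at step $h$ does not affect it. This proves (3) for $j-1$.

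After the last round, discarding $W$ costs $\Delta_t(W)\le3\theta$. The total cost of the epoch is at most
$$\sum_{j\ge1}2^{1-j}\theta+3\theta=5\theta.$$
If the algorithm stops early at the end of the episode, only some of these costs are incurred.

**Length of the window.** The waits total at most $\sum_{j=1}^J2^{J-j}=n-1$ steps. In every complete epoch, the summary is therefore discarded by the last step. What is passed to the next epoch is exactly the current epoch's observations, as line 1 requires. Every action is thus a function of the observations in the current and previous epochs, of which there are at most $2n\le L$.

**Total loss.** There are at most $H/n$ epochs after the first. By Lemma 2,
$$\mathrm{Gap}_{L,0}\le\frac{5\theta H}n=\frac{5H\sqrt d}{\gamma n^{3/2}}\le\frac{40H\sqrt d}{\gamma L^{3/2}}.$$
∎

## Appendix C. Proof of Theorem 2

### C.1 Construction

Let $m=d-2$ and $N=\min\{A,\lceil e^{m/8}\rceil\}$. Then $N\ge2$ and $\log N\ge D/24$. The actions are $0,\dots,N-1$.

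Assign to the actions codewords $c_a\in\{\pm1\}^m$ with pairwise Hamming distance at least $m/4$. These exist by the greedy Gilbert–Varshamov argument: by Hoeffding's inequality, each chosen word excludes at most an $e^{-m/8}$ fraction of the cube. Set
$$\delta=\min\Big\{\frac12,\ \frac1\gamma\sqrt{\frac{\log N}{8L}}\Big\}.$$

On $\mathcal X=\{\bot\}\cup([m]\times\{\pm1\})$, define the following distributions.

- $\mu_a$ gives mass $1-\delta$ to $\bot$ and mass $\delta/m$ to each pair $(i,c_a(i))$.
- $\bar\mu$ gives mass $1-\delta$ to $\bot$ and mass $\delta/(2m)$ to every pair.
- $\lambda$ gives mass $1/2$ to $\bot$ and mass $1/(4m)$ to every pair.

A *noisy sensor* reports the true state with probability $\gamma$, and otherwise reports an independent sample from a specified noise distribution.

There is an absorbing failure state $\dagger$, which always emits its own symbol. That symbol has reward zero, and all other observations have reward one. The episode begins with $R=\lfloor H/(6L)\rfloor$ blocks, each of length $L+k+2\le3L$. We number the steps of a block from $0$. A coordinate $j^*\in[m]$ will be fixed in Lemma 7.

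- **Cue, step $0$.** The state is a uniformly random action label $u$, observed exactly. Any action other than $u$ causes failure.
- **Repetition, steps $t=1,\dots,L$.** The state is drawn from $\mu_{a_{t-1}}$ and seen through a noisy sensor with noise $\lambda$. In state $(i,\sigma)$, the agent fails if $c_{a_t}(i)\ne\sigma$. In state $\bot$, every action is safe.
- **Delay, steps $L+1,\dots,L+k+1$.** The state is the bit $\beta=c_{a_L}(j^*)$. It stays fixed and is seen through a noisy sensor with uniform noise on $\{\pm1\}$. At the first $k$ of these steps, the agent must play $0$. At the last, it must play $0$ if $\beta=1$ and $1$ if $\beta=-1$. Any other action causes failure.

An agent that survives all blocks stays in a safe, exactly observed state for the remaining steps. There are at least $H/2$ such steps.

### C.2 Structural Properties

**Rank.** We have
$$\mu_a=\bar\mu+\frac\delta{2m}\sum_{i=1}^mc_a(i)\big(e_{(i,1)}-e_{(i,-1)}\big),$$
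where $e_x$ is the point mass at $x$. Together with $e_\dagger$, these vectors span at most $m+2=d$ dimensions. Every transition into a step outside the repetition phase has at most three distinct rows.

**Observability.** Consider a noisy sensor with noise $\lambda'$. Write a difference of two state distributions as $(v,-x)$, where $-x$ is the $\dagger$ coordinate and the entries of $v$ sum to $x$. Its image has $\ell_1$ norm
$$\|\gamma v+(1-\gamma)x\lambda'\|_1+|x|\ \ge\ \gamma\|v\|_1-(1-\gamma)|x|+|x|\ =\ \gamma(\|v\|_1+|x|).$$
All other emissions are exact, so Assumption 2 holds.

**Decodability.** The current observation shows whether the agent has failed. If it has not, the belief is determined by $o_h$ at a cue, by $(a_{h-1},o_h)$ during repetition, and by $a_L$ during the delay. The action $a_L$ is at most $k+1$ steps old. Thus $\phi_h=\sum_sb_h(s)\psi_h(s,a_h)$ witnesses $(k+2)$-step low-rank decodability.

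**Optimal policy.** Call the following actions *prescribed*: $u$ at steps $0,\dots,L$, and $0$ at the next $k$ steps. They never cause failure. A $(k+2,k+1)$-policy can play them and then recover $\beta$ from $a_L$. Hence $V^*=1$, and this policy is optimal.

### C.3 Two Estimates

Let $P_a=\gamma\mu_a+(1-\gamma)\lambda$ be the law of a repetition observation after action $a$.

**Lemma 6 (Changing the action is costly).** *At a repetition step, given any history without failure, choosing $a_t\ne a_{t-1}$ causes failure with probability at least $\delta/12$.*

*Proof.* Put $a=a_{t-1}$. By the distance of the code, the states in which $a_t$ fails have $\mu_a$-mass at least $\delta/4$. Every state in $\mathcal X$ emits $y$ with probability at least $(1-\gamma)\lambda(y)$. Also $\mu_a\le2\lambda$, so $P_a(y)\le(1+\gamma)\lambda(y)$. By Bayes' rule, the posterior probability of failure is at least
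$$\frac\delta4\cdot\frac{1-\gamma}{1+\gamma}\ge\frac\delta{12}.$$
∎

**Lemma 7 (The action stays hidden).** *Let $u$ be uniform and, given $u$, let $y\sim P_u^{\otimes L}$. There is $j^*\in[m]$ such that*
$$\sum_y\min_{\sigma=\pm1}\Pr\big(y,\ c_u(j^*)=\sigma\big)\ge\frac1{56}.$$

*Proof.* Let $\bar P=\gamma\bar\mu+(1-\gamma)\lambda$. The laws $P_a$ and $\bar P$ agree at $\bot$. At each of the other $2m$ points they differ by $\gamma\delta/(2m)$, and $\bar P\ge1/(8m)$ there. Hence $\chi^2(P_a\|\bar P)\le4\gamma^2\delta^2$, and
$$\sum_y\frac{P_a^{\otimes L}(y)^2}{\bar P^{\otimes L}(y)}\le e^{4\gamma^2\delta^2L}\le\sqrt N.$$
By the Cauchy–Schwarz inequality, any guess of $u$ from $y$ succeeds with probability at most
$$\frac1N\sum_y\max_aP_a^{\otimes L}(y)\le\frac1N\Big(\sum_a\sum_y\frac{P_a^{\otimes L}(y)^2}{\bar P^{\otimes L}(y)}\Big)^{1/2}\le N^{-1/4}<\frac67.$$

Draw $u'$ from the posterior of $u$ given $y$, conditionally independently of $u$. Then $\Pr(u\ne u')\ge1/7$. Averaging over coordinates gives a $j^*$ with
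$$\Pr\big(c_u(j^*)\ne c_{u'}(j^*)\big)\ge\frac1{28}.$$
With $w=\Pr(c_u(j^*)=1\mid y)$, the left side equals $\mathbb E[2w(1-w)]$, which is at most $2\,\mathbb E\min\{w,1-w\}$. This proves the claim. ∎

The coordinate $j^*$ does not depend on any policy. We use it in the construction.

### C.4 The Loss of an $(L,k)$-Policy

Fix a deterministic $(L,k)$-policy and a block. Condition on the history before the block and on reaching its cue without failure.

Consider a reference experiment in which the prescribed actions are played. The cue $u$ is uniform, the repetition observations are $y\sim P_u^{\otimes L}$, and $\beta=c_u(j^*)$. Given $(u,y)$, the delay observations $\zeta$ have a law $G_\beta$ under which their $k+1$ coordinates independently equal $\beta$ with probability $(1+\gamma)/2$.

Evaluate the policy on the windows of this experiment. Up to and including the policy's first departure from the prescribed actions, the experiment and the real interaction have the same law.

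Let $\mathcal E$ be the event that the policy departs at one of the steps $0,\dots,L$. This event depends only on $(u,y)$. A first departure at the cue fails surely. A first departure during repetition fails with probability at least $\delta/12$, by Lemma 6.

At the last step of the experiment, the window excludes the cue, and its $k$ actions are all $0$. The policy's answer is therefore a function $f(y,\zeta)$. On the event $\mathcal E^c\cap\{f(y,\zeta)\ne\beta\}$, the real agent fails, either by departing during the delay or by answering incorrectly. Thus
$$\Pr(\text{failure in the block})\ge\frac\delta{12}\Pr(\mathcal E)+\Pr\big(\mathcal E^c,\ f(y,\zeta)\ne\beta\big).\tag{4}$$

For each $(y,\zeta)$, the answer is wrong for at least one value of $\beta$. Therefore
$$\begin{aligned}
\Pr(\mathcal E^c,\ f\ne\beta)&\ge\sum_{y,\zeta}\min_\sigma\big\{\Pr(\mathcal E^c,y,\beta=\sigma)\,G_\sigma(\zeta)\big\}\\
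&\ge\Big(\sum_y\min_\sigma\Pr(\mathcal E^c,y,\beta=\sigma)\Big)\Big(\sum_\zeta\min_\sigma G_\sigma(\zeta)\Big).
\end{aligned}$$
By Lemma 7, the first factor is at least $\max\{0,\frac1{56}-\Pr(\mathcal E)\}$. By the Cauchy–Schwarz inequality, the second is at least
$$\frac12\Big(\sum_\zeta\sqrt{G_1(\zeta)G_{-1}(\zeta)}\Big)^2=\frac12(1-\gamma^2)^{k+1}.$$
Whatever the value of $\Pr(\mathcal E)$, the right side of (4) is thus at least
$$\kappa=\frac1{56}\min\Big\{\frac\delta{12},\ \frac12(1-\gamma^2)^{k+1}\Big\}\ge c\,\min\Big\{\frac1\gamma\sqrt{\frac DL},\ (1-\gamma^2)^k\Big\}.$$

This holds for every block and every preceding history. A failure loses at least $1/2$ in value, so
$$\mathrm{Gap}_{L,k}\ge\tfrac12\big(1-(1-\kappa)^R\big)\ge\tfrac14\min\{1,\kappa R\}.$$
Since $R\ge H/(12L)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

**Length of the window.** Fix the restart times. The actions of restart $i$ are functions of the observations since $t_i$. This restart ends before $t_{i+1}$, because $\ell\le n$.

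After the restart, the window controller uses only actions and observations from step $T_i$ onward. By induction, every action from $T_i$ to $T_{i+1}-1$ is a function of the observations since $t_i$. There are at most $3n\le L$ of these. Before $T_1$, the whole observation history fits in the window. Each choice of restart times therefore gives an $L$-frame policy.

**Loss of a restart.** By Lemma 5(2), the total loss is $\sum_h\mathbb E\,\mathrm{adv}_h$. By Lemma 5(3), the steps outside restarts contribute at most $2H\eta$.

Consider a restart at $T$, and condition on the history before $o_T$. Suppose the policy that is optimal for $\hat p_T$ were followed to the end of the episode. By Lemma 5(1) and (2), the expected sum of its advantages would be at most $2\|b_T^--\hat p_T\|$. Advantages are nonnegative, so the same bound holds for the $\ell$ steps actually played.

**Accuracy of the estimate.** Condition on the earlier restart times and on the history before $o_{t_i}$. Let $t'=\min\{t_i+n-1,H\}$, and let $\mathbb P'$ be the law of $o_{t_i:t'}$ when the window controller continues without restarting.

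Each observation sequence determines that controller's actions. Under $\mathbb Q_i$, the first $\ell$ of these actions are chosen with probability at least $A^{-\ell}$, and the later ones then follow the same rule. Also $b_{t_i}^-\le d\,\nu_{t_i}$. Hence
$$\mathbb P'(o_{t_i:t'})\le dA^\ell\,\mathbb Q_i(o_{t_i:t'}).$$
In particular, $\hat p_h$ is defined on every sequence that can occur.

Put $\Gamma=\log(dA^\ell)$. Assumption 2, Pinsker's inequality and the chain rule give
$$2\gamma^2\sum_{h=t_i}^{t'}\mathbb E_{\mathbb P'}\|b_h^--\hat p_h\|^2\le\sum_{h=t_i}^{t'}\mathbb E_{\mathbb P'}\mathrm{KL}(\mathbb O_hb_h^-\,\|\,\mathbb O_h\hat p_h)\le\Gamma.$$
The real process agrees with $\mathbb P'$ before $T_i$, and $T_i$ is independent and uniform on $n$ steps. By the Cauchy–Schwarz inequality, the expected loss of this restart is at most $2\gamma^{-1}\sqrt{\Gamma/(2n)}$.

There are at most $H/(2n)$ restarts, and $n\ge L/5$. Their total loss is at most
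$$\frac{H\sqrt\Gamma}{\sqrt2\,\gamma n^{3/2}}\le\frac{8H\sqrt\Gamma}{\gamma L^{3/2}}.$$
∎

## Appendix E. Missing Proofs of Sections 4 and 5

*Proof of Proposition 1(a).* The states are $0$, $1$ and $\dagger$, with failure and rewards as in Appendix C. Use blocks with steps $0,\dots,L$. At step $0$, the state is a uniform bit $u$, observed exactly. At the other steps, the state is the previous action and the observation is blank. The agent fails whenever its action differs from the state.

The state is a function of $(a_{h-1},o_h)$, and $V^*=1$. At step $L$ of a block, a surviving $L$-frame policy sees only blanks, so a deterministic such policy plays a fixed action. Survival requires this action to equal $u$. Each block is therefore survived with conditional probability at most $1/2$, and the expected total reward is at most $(L+1)\sum_{i\ge0}2^{-i}=2(L+1)$. ∎

*Proof of Proposition 1(b).* Let $\sigma_h(s)$ be a deterministic optimal policy for the fully observed latent MDP. Its value is at least $V^*$. Following $\sigma$ produces a hidden Markov model, which belongs to $\mathfrak P(d,\gamma,H)$ as a POMDP with one action.

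In this model, $s_h$ is a function of $o_{1:h}$. This follows by induction: the earlier states determine the earlier actions, and state decodability then determines $s_h$. Lemma 1 therefore gives maps $\bar b_h(o_{h-\ell:h})$ with $\mathbb E\|e_{s_h}-\bar b_h\|\le\eta$.

Let $\hat s_h$ be a mode of $\bar b_h$. If $\hat s_h\ne s_h$, then $\|e_{s_h}-\bar b_h\|\ge1/2$, so this happens with probability at most $2\eta$. Couple the $(\ell+1)$-frame policy $a_h=\sigma_h(\hat s_h)$ with $\sigma$ until the first such error. Its loss is at most $2H\eta$. Take $\eta=\epsilon/(2H)$. ∎

*Proof of Corollary 1.* If $L\ge H$, a frame policy can recompute every action of a deterministic optimal policy, so the gap is zero. Otherwise part 1 follows from Theorem 1 and $12^{3/2}>40$.

For part 2, apply Theorem 2 with $A\ge e^d$. The definition of $\Lambda$ gives
$$\frac{H\sqrt d}{\gamma L^{3/2}}\ge\epsilon\Big(\frac\Lambda L\Big)^{3/2},\qquad\frac H{\epsilon\Lambda}\ge\max\Big\{1,\Big(\frac{\gamma^2H}{d\epsilon}\Big)^{1/3}\Big\}.$$
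For $\gamma\le1/2$ we have $1-\gamma^2\ge e^{-4\gamma^2/3}$. The condition on $k$ therefore implies $(1-\gamma^2)^k\ge\epsilon\Lambda/H$. The gap is thus at least an absolute constant times $\min\{1,\epsilon\Lambda/L\}$. This exceeds $\epsilon$ when $\epsilon$ and $L/\Lambda$ are sufficiently small.

Part 3 follows from Lemma 5(3) with $\eta=\epsilon/(2H)$. ∎

*Proof of Proposition 2.* The states are $\bot,0,1,\dagger$, the actions are $0,1$, and $s_1=\bot$. Failure and rewards are as in Appendix C. In state $x\in\{0,1\}$, action $x$ causes failure. After a safe action $a$, the next state is $a$ with probability $1/L$ and $\bot$ otherwise. Outside $\dagger$, the sensor reports the state with probability $1/2$ and reports $\bot$ otherwise.

The transition has three distinct rows, and the calculation in Appendix C.2 gives $\gamma=1/2$. Alternating the two actions never fails, so $V^*=1$.

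Consider $2L$ consecutive steps that begin without failure, numbered $1,\dots,2L$. For $t=L+1,\dots,2L$, let $F_t$ be the event that:

- the states at steps $1,\dots,t-1$ are all $\bot$;
- the state at step $t$ is not $\bot$, but is observed as $\bot$;
- $a_t=a_{t-1}$.

Under the first two conditions, the windows at steps $t-1$ and $t$ both consist entirely of $\bot$. The two actions are then independent draws from the same law, so they agree with probability at least $1/2$. Hence
$$\Pr(F_t)\ge\Big(1-\frac1L\Big)^{2L}\frac1{4L}\ge\frac1{64L}.$$
These $L$ events are disjoint, and each causes failure. Every stretch of $2L$ steps therefore fails with conditional probability at least $1/64$, and the expected total reward is at most $128L$. ∎
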